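# A Short Proof of Tail Certification from Logged World Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes logged under one policy can be used to bound the upper-tail loss of another. For contextual bandits, Bourigault (2026) proved a PAC-Bayes bound on the posterior average of per-policy Value-at-Risk by controlling a smoothed importance-weighted CDF at all thresholds and then inverting it. We show that uniform control is unnecessary. An empirical quantile can fall short of the true one by a given amount only if the empirical CDF overshoots at one deterministic point. Integrating the Chernoff bound for this event controls an exponential moment of the shortfall, and a change of measure finishes the proof. The argument needs no threshold grid, Lipschitz estimate, lower-deviation bound, or mass-deficit correction. Under the original assumptions, it gives the original inequality with half the penalty, simultaneously for all smoothing bandwidths.

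## 1 Introduction

Logs of costs, delays, and failures are often the only evidence available about a policy that has not yet been deployed. When rare large losses matter, one wants this evidence to bound a high quantile of the loss, its Value-at-Risk (VaR). The bound should remain valid when the policy is learned from the same log.

Bourigault [2] gives such a certificate for logged contextual bandits. It is the main result of that paper, stated informally as its Theorem 1 and exactly as its Theorem 2. The difficulty is that the empirical quantile is a data-dependent threshold. The original proof handles this by bounding the CDF error uniformly over thresholds, using kernel smoothing and a fine grid.

We apply the PAC-Bayes argument to the quantile error itself. This combines two classical ideas: reducing a quantile deviation to a CDF deviation at a fixed point [14], and integrating a tail bound to obtain a PAC-Bayes inequality [10].

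**Contributions.** (i) We prove the main theorem of [2] from one elementary lemma, without invoking any concentration or PAC-Bayes theorem. (ii) We obtain its sharper penalty, stated in [2] under a condition of zero mass deficit, without that condition. (iii) We show that one event covers the unsmoothed quantile and every bandwidth, so the bandwidth can be tuned on the data at no cost. Exact statements are in Appendix C, and the complete proof is in Sections D.1 and D.2.

## 2 Tail certification through the quantile shortfall

The log consists of $n$ i.i.d. triples $(X_i,A_i,Y_i)$: a context, an action drawn from a known policy $\pi_0$, and a loss in $[0,B]$. For a target policy $\pi_\theta$ with loss CDF $F_\theta$, and a level $p\in(0,1)$, put

$$w_\theta(x,a)=\frac{\pi_\theta(a\mid x)}{\pi_0(a\mid x)},\qquad V_w(\theta)=\mathbb E[w_\theta(X,A)^2],\qquad Q_p(\theta)=\inf\{y:F_\theta(y)\ge p\}.$$

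We work with the unsmoothed estimates

$$\widehat F_\theta(y)=\frac1n\sum_{i=1}^n w_\theta(X_i,A_i)\mathbf 1\{Y_i\le y\},\qquad \widehat q_\theta=\inf\big(\{y:\widehat F_\theta(y)\ge p\}\cup\{B\}\big)\in[0,B].$$

The smoothed quantile of [2], with bandwidth $\varepsilon$, is denoted by $\widehat Q_\varepsilon(\theta)$.

**Theorem 1** (Informal; see Theorem 2 for the exact statement)**.** *Suppose that the weights are bounded and the inverse-slope condition holds with constant $m$. Fix a prior $\pi$. With probability at least $1-\delta$, every posterior $\rho\ll\pi$ and every $\varepsilon>0$ satisfy*

$$\mathbb E_\rho Q_p(\theta)\le\mathbb E_\rho\widehat Q_\varepsilon(\theta)+\varepsilon+\frac{r_{n,\Lambda}(\rho)}m,$$

*where $r_{n,\Lambda}$ is the Bernstein radius of [2].*

The theorem in [2] is this inequality for a fixed $\varepsilon$, with $2r_{n,\Lambda}(\rho)/m$ as the last term.

## 3 One threshold at a time

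The proof follows a single variable, the scaled *shortfall*

$$Z_\theta=m\big(Q_p(\theta)-\widehat q_\theta\big)_+.$$

If $Z_\theta>t>0$, then at the point $y=Q_p(\theta)-t/m$ the empirical CDF has already reached $p$, while the true CDF is at most $p-t$. This point does not depend on the data, so an ordinary Chernoff bound applies.

A *mass deficit* occurs when the total empirical weight is below $p$. In that case $\widehat q_\theta=B$ and $Z_\theta=0$, so no error term is needed. This observation would also remove the factor 2 from the original argument. The larger saving is that no supremum over thresholds appears.

**Table 1:** What each proof requires. Both use Bernstein's moment bound and a change of measure, which Appendix D derives in full.

| Step | Proof in [2] | This proof |
|---|---|---|
| Quantity controlled | Supremum of a smoothed CDF process | The scalar $Z_\theta$ |
| CDF deviations | Upper and lower | Upper only |
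| Union bound | Signs, thresholds, Bernstein parameters | Bernstein parameters |
| Data-dependent threshold | Fine grid and two Lipschitz estimates | Integral of a constant |
| Kernel | Lipschitz constant, smoothed population CDF, bracketing | One pointwise inequality at the end |
| Mass deficit | Separate error term | No term |

## 4 Limitations and scope

The hypotheses are those of [2], including known propensities and a level $p$ fixed in advance. The certified quantity is also the same: the posterior average of quantiles, which generally differs from the quantile of the policy mixture. We do not reprove the uniform CDF lemma of [2], which that paper also uses for its level-shift and mixture certificates. Poor coverage can still make the bound vacuous, since it can push $\widehat q_\theta$ to $B$.

## Supplementary material overview

Section A credits earlier work. Section B records the assumptions and the original certificate. The results are stated in Section C and proved in Section D.

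## A Related work

**Off-policy certificates.** PAC-Bayes bounds for the mean loss of a policy appear in [9, 13], and off-policy CDF bands in [5, 7]. The theorem proved here, its assumptions, and the form of its radius are due to Bourigault [2]. The follow-up [3] certifies a different quantity, the pooled quantile of a policy mixture, using a predeclared threshold grid. We know of no earlier proof of the posterior-averaged theorem besides the original.

**Quantile concentration.** Reducing a sample-quantile deviation to a CDF deviation at one point is a textbook device [14, Section 2.3]. Kolla et al. [8, Proposition 2] use it for VaR. Pournaderi [12] combines it with Hoeffding and Bernstein bounds for weighted quantiles in conformal prediction. Implication (5) below is this reduction.

**From tail bounds to PAC-Bayes bounds.** Converting a tail bound for each fixed hypothesis into an exponential moment goes back to McAllester [10]. Mhammedi et al. [11, Section 3] point out that the technique applies to risk measures whose estimation error has sufficiently fast tail decay, and they discuss it for conditional VaR. The series estimate in Section D.1 is the usual proof of Bernstein's inequality [1]. The Jensen step in Section D.2 is the Donsker–Varadhan change of measure [6, 4]. Our contribution is to show that these ideas replace the uniform CDF analysis of [2] with no loss in any constant.

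## B Formal setup

We keep the notation of Section 2. The action set is finite, and each observation is generated by $X\sim P_X$, $A\sim\pi_0(\cdot\mid X)$, $Y\sim P(\cdot\mid X,A)$. The CDF $F_\theta$ is that of $Y$ when $\pi_\theta$ replaces $\pi_0$. Unsubscripted $\mathbb E$ and $\mathbb P$ refer to the logging distribution, while $\mathbb E_\rho$ and $\mathbb E_\pi$ average over $\theta$.

Policies are jointly measurable in $(\theta,x)$. The quantiles are then measurable by right-continuity of the CDFs. For example, $\{\widehat q_\theta\le y\}=\{\widehat F_\theta(y)\ge p\}$ for $y<B$.

**Assumption 1** (Bounded weights)**.** The ratios $w_\theta$ are well defined, meaning $\pi_\theta(\cdot\mid x)\ll\pi_0(\cdot\mid x)$, and $0\le w_\theta\le W<\infty$ for all $\theta$.

**Assumption 2** (Inverse slope)**.** For some $m>0$, all $\theta$, and all $y\in[0,B]$,

$$Q_p(\theta)\le y+\frac{(p-F_\theta(y))_+}{m}.$$

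Summing over actions gives the importance-weighting identity

$$\mathbb E\big[w_\theta(X,A)\mathbf 1\{Y\le y\}\big]=F_\theta(y).\tag{1}$$

At $y=B$ it reads $\mathbb E w_\theta=1$, so $W\ge1$.

The prior $\pi$, the confidence parameter $\delta\in(0,1)$, and a finite nonempty set $\Lambda\subset(0,3/W)$ are fixed before the data are seen. We abbreviate

$$c_\lambda=\frac{\lambda}{2(1-W\lambda/3)}.$$

**The original certificate.** The following objects are needed only to state the result in the form given in [2]. Let $H$ be the CDF of the kernel $K(u)=\frac{15}{16}(1-u^2)^2\mathbf 1\{|u|\le1\}$. The smoothed quantile is

$$\widehat Q_\varepsilon(\theta)=\inf\Big\{y\in[-\varepsilon,B+\varepsilon]:\frac1n\sum_{i=1}^n w_\theta(X_i,A_i)H\Big(\frac{y-Y_i}{\varepsilon}\Big)\ge p\Big\},$$

with default value $B+\varepsilon$ if no such $y$ exists. Let $N_\eta$ be the size of a grid on $[-\varepsilon,B+\varepsilon]$ with mesh $\eta=\varepsilon/(2W\|K\|_\infty n)$. The radius is

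$$r_{n,\Lambda}(\rho)=\min_{\lambda\in\Lambda}\left\{\frac{\mathrm{KL}(\rho\|\pi)+\log(4N_\eta|\Lambda|/\delta)}{\lambda n}+c_\lambda\mathbb E_\rho V_w(\theta)\right\}+\frac1n.$$

Theorem 2 of [2] fixes $\varepsilon>0$. It asserts that under Assumptions 1 and 2, with probability at least $1-\delta$, all $\rho\ll\pi$ satisfy

$$\mathbb E_\rho Q_p(\theta)\le\mathbb E_\rho\widehat Q_\varepsilon(\theta)+\varepsilon+\frac{2r_{n,\Lambda}(\rho)}m.\tag{2}$$

It adds that the factor 2 can be dropped if $\rho$-almost no policy has a mass deficit.

## C Certificate results

Assumptions 1 and 2 are in force throughout. Lemma 1 treats one policy, and Theorem 2 passes to all posteriors.

**Lemma 1** (Exponential moment of the shortfall)**.** *Let $Z_\theta=m(Q_p(\theta)-\widehat q_\theta)_+$. For every $\theta$ and every $\lambda\in(0,3/W)$,*

$$\mathbb E\exp\big\{\lambda n\big(Z_\theta-c_\lambda V_w(\theta)\big)\big\}\le1+\lambda n.$$

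*Proof.* See Section D.1.

**Theorem 2** (Posterior-averaged VaR certificate)**.** *With probability at least $1-\delta$, every $\rho\ll\pi$ satisfies*

$$m\,\mathbb E_\rho\big(Q_p(\theta)-\widehat q_\theta\big)_+\le r^\circ(\rho):=\min_{\lambda\in\Lambda}\left\{\frac{\mathrm{KL}(\rho\|\pi)+\log(4n|\Lambda|/\delta)}{\lambda n}+c_\lambda\mathbb E_\rho V_w(\theta)\right\}.\tag{3}$$

*On the same event, every $\rho\ll\pi$ and every $\varepsilon>0$ satisfy*

$$\mathbb E_\rho Q_p(\theta)\le\mathbb E_\rho\widehat Q_\varepsilon(\theta)+\varepsilon+\frac{r_{n,\Lambda}(\rho)}m.\tag{4}$$

*Proof.* See Section D.2.

Inequality (4) implies both (2) and its sharper form. The informal theorem of [2] also describes the order of the radius, which the next statement makes explicit.

**Corollary 1** (Explicit rate)**.** *Take $\Lambda=\{(2^j+W/3)^{-1}:j=0,\dots,\lceil\log_2\sqrt{nW}\rceil\}$. With $v=\mathbb E_\rho V_w(\theta)$ and $L=\mathrm{KL}(\rho\|\pi)+\log(4n|\Lambda|/\delta)<\infty$,*

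$$r^\circ(\rho)\le3\sqrt{\frac{vL}{2n}}+\frac{4WL}{3n}.$$

*Proof.* See Section D.3.

## D Proofs

### D.1 Proof of Lemma 1

*Proof idea.* A shortfall above $t$ forces a CDF overshoot of at least $t$ at a fixed point. The resulting tail bound decays at exactly the rate that cancels the exponential in the moment integral.

Drop $\theta$ from the notation. Fix $t>0$ and the deterministic point $y=Q_p-t/m$.

Suppose that $Z>t$. Then $0\le\widehat q<y<B$, so $\widehat F(y)\ge p$ by the definition of $\widehat q$ and the monotonicity of $\widehat F$. Assumption 2 at $y$ says that $t\le(p-F(y))_+$, so $F(y)\le p-t$. Thus

$$Z>t\quad\Longrightarrow\quad t\le p\ \text{ and }\ \widehat F(y)-F(y)\ge t.\tag{5}$$

Now $\widehat F(y)$ is the average of $n$ independent copies of $U=w(X,A)\mathbf 1\{Y\le y\}\in[0,W]$. We have $\mathbb EU=F(y)$ by (1), and $\mathbb EU^2\le V_w$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,

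$$\mathbb Ee^{\lambda U}\le1+\lambda F(y)+\frac{\lambda^2V_w}2\sum_{j\ge0}\Big(\frac{\lambda W}3\Big)^j\le e^{\lambda F(y)+\lambda c_\lambda V_w}.$$

By (5), Markov's inequality, and independence,

$$e^{\lambda nt}\,\mathbb P(Z>t)\le\mathbb Ee^{\lambda n(\widehat F(y)-F(y))}\le e^{\lambda nc_\lambda V_w}.$$

This holds for every $t>0$, and (5) also shows that $Z\le p<1$. Therefore

$$\mathbb Ee^{\lambda nZ}=1+\lambda n\int_0^1e^{\lambda nt}\,\mathbb P(Z>t)\,dt\le(1+\lambda n)\,e^{\lambda nc_\lambda V_w}.\qquad\blacksquare$$

### D.2 Proof of Theorem 2

*Proof idea.* Average Lemma 1 over the prior and change measure to obtain (3). Two deterministic comparisons then give (4).

Put $S_\lambda(\theta)=\lambda n(Z_\theta-c_\lambda V_w(\theta))$, a bounded function of $\theta$. Since $\lambda<3/W\le3$, Lemma 1 and Tonelli's theorem give $\mathbb E\,\mathbb E_\pi e^{S_\lambda}\le4n$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

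$$\mathbb E_\pi e^{S_\lambda}\le\frac{4n|\Lambda|}\delta\qquad\text{for all }\lambda\in\Lambda.$$

Work on this event, which involves neither $\rho$ nor $\varepsilon$. Let $g=d\rho/d\pi$. We may assume $\mathrm{KL}(\rho\|\pi)<\infty$, since otherwise both claims are trivial. Jensen's inequality gives

$$\mathbb E_\rho S_\lambda-\mathrm{KL}(\rho\|\pi)=\mathbb E_\rho\log\frac{e^{S_\lambda}}g\le\log\mathbb E_\pi e^{S_\lambda}\le\log\frac{4n|\Lambda|}\delta.$$

Dividing by $\lambda n$, rearranging, and choosing the best $\lambda\in\Lambda$ proves (3).

To deduce (4), first compare the quantiles. Because $H(u)\le\mathbf 1\{u\ge-1\}$, each $y$ in the set defining $\widehat Q_\varepsilon(\theta)$ has $\widehat F_\theta(y+\varepsilon)\ge p$, and hence $\widehat q_\theta\le y+\varepsilon$. The last inequality also holds for the default value $y=B+\varepsilon$. So $\widehat q_\theta\le\widehat Q_\varepsilon(\theta)+\varepsilon$.

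Next compare the radii. A grid of mesh $\eta\le\varepsilon/n$ on an interval of length at least $2\varepsilon$ has $N_\eta\ge n$ points. So $r^\circ(\rho)\le r_{n,\Lambda}(\rho)$, and (3) yields

$$\mathbb E_\rho Q_p(\theta)\le\mathbb E_\rho\widehat q_\theta+\frac{r^\circ(\rho)}m\le\mathbb E_\rho\widehat Q_\varepsilon(\theta)+\varepsilon+\frac{r_{n,\Lambda}(\rho)}m.\qquad\blacksquare$$

### D.3 Proof of Corollary 1

*Proof idea.* Reparametrize $\lambda$ and round the optimal parameter up to a power of two.

For $\lambda=(s+W/3)^{-1}$ we have $c_\lambda=1/(2s)$, so the expression minimized in (3) equals

$$\frac{sL}n+\frac v{2s}+\frac{WL}{3n}.$$

Let $s_*=\sqrt{nv/(2L)}$. Since $V_w(\theta)\le W\,\mathbb Ew_\theta=W$ and $L\ge1$, we have $s_*\le\sqrt{nW}$. The least $s\in\{1,2,4,\dots\}$ with $s\ge s_*$ therefore gives an element of $\Lambda$, and it satisfies $s\le2s_*+1$. For this $s$, the expression is at most

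$$3\sqrt{\frac{vL}{2n}}+\Big(1+\frac W3\Big)\frac Ln.$$

The claim follows from $W\ge1$. $\blacksquare$
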